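# Minimax wavelet estimation of a high-dimensional copula under heavy censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the Haar approximation of a $d$-dimensional copula density, at a fixed level $j$, can be estimated from $n$ right-censored vectors. The censoring times are independent of one another and of the lifetimes. Suppose that on the copula scale they have a fixed common law, continuous at the last grid point $1-2^{-j}$, and let $q$ be the probability that follow-up passes this point. For $0<q\le1/4$, we prove that the minimax mean integrated squared error (MISE), divided by $2^{jd}$, is $n^{-q/(1-q)+o(1)}$. We assume that $d/\log n\to\infty$, with $\log d=n^{o(1)}$ if the margins and censoring laws are known and $d=n^{o(1)}$ if they are not. The exponent is twice the one that follows from the known bounds for population recovery. Linear estimators are not even uniformly consistent. For $1/4<q<1/2$ our bounds do not match, but they show that the formula fails when $1/3<q<1/2$.

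**Keywords:** Censoring; Copula function; High dimension; Minimax lower bound; Population recovery; Wavelet estimators

## 1 Introduction

A copula separates the dependence among random variables from their individual behavior. By Sklar's theorem [15], a vector with continuous margins has a unique copula. In insurance and reliability one often records many losses or lifetimes on each subject, so the copula may have high dimension.

Such data are frequently right-censored. A standard remedy keeps the fully observed vectors and weights each by the inverse of its probability of being observed. Gribkova and Lopez [6] developed this method for bivariate copulas.

Wavelet estimators of copula densities were studied for complete data in [1, 4]. Ghanbari, Yarmohammadi, Hosseinioun and Shirazi [5] combined them with censoring weights. They bound the stochastic part of the MISE at level $j$ by $K2^{2j}/n$, and they remark that their results extend to higher dimensions. For complete data, known margins and the Haar basis, the bound in dimension $d$ is $2^{jd}/n$, with constant one. With censoring weights, the constant can grow exponentially in $d$. We ask how much of this loss can be removed by any estimator.

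The closest earlier work concerns lossy population recovery [3, 17]. There one estimates a distribution on binary strings from samples in which each symbol is seen with probability $q$. Moitra and Saks [9] obtained a polynomial rate for every $q$, and De, O'Donnell and Servedio [2] found the order of the exponent as $q\to0$. For $q<1/2$, Polyanskiy, Suresh and Wu [11] proved that the minimax squared error for a single probability is $n^{-\theta}$ up to logarithms, where

$$\theta=\frac q{1-q}.$$

See also [12]. Their upper bound extends to the maximum error over all strings. The MISE, however, is a sum over all cells. The inequality $\|\hat p-p\|_2^2\le2\|\hat p-p\|_\infty$ gives only $n^{-\theta/2}$ for this sum.

In this paper we show that for $q\le1/4$ the whole sum can be made as small as $n^{-\theta}$, up to logarithms. In population recovery, accuracy $\delta$ in $\ell_2$ therefore needs about $\delta^{-2/\theta}$ samples, the same as accuracy $\delta$ for one string. The matching lower bound has the exponent of [11], where the dimension is required to be roughly as large as $n$. Our construction has uniform margins and needs only $d/\log n\to\infty$.

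The upper bound uses three known ideas:

- the three-lines argument of [2, 11];
- the decorrelation, or pinning, lemma of [10, 13];
- the use of the chain rule to select a sample size, as in [18].

The new step is to split the posterior error into martingale increments by revealing more and more uncensored vectors, and to interpolate a quadratic form of each increment. We also use a dictionary in the spirit of sample compression [8]. The main lower bound uses moment matching, as in [7].

Section 2 introduces the model. Section 3 states the results, and Section 4 gives a numerical example. The proofs are in the Appendix.

## 2 Preliminary notations

### 2.1 Copula function and censoring

Let $T=(T_1,\dots,T_d)$ have continuous margins $F_l$ and copula density $c$. The censoring times $C_1,\dots,C_d$ are independent of one another and of $T$. Write $\bar G_l(t)=P(C_l\ge t)$. We observe $n\ge2$ independent copies of $(Y,\delta)$, where

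$$Y_l=\min(T_l,C_l),\qquad \delta_l=1(T_l\le C_l).$$

Fix $j\ge1$ and put $N=2^j$ and $u^*=1-1/N$. For $0<b\le1/N$, the upper and lower bounds use, respectively, the conditions

$$P\{F_l(C_l)\ge u^*+b\}\ge q\quad\text{for all }l, \tag{U}$$

$$P\{F_l(C_l)>u^*-b\}\le q\quad\text{for all }l. \tag{L}$$

### 2.2 Wavelets

For $x\in\mathcal X=\{0,\dots,N-1\}^d$, let $p(x)$ be the integral of $c$ over the cell $\prod_l(x_l/N,(x_l+1)/N]$. The Haar scaling function $\phi_{jx}$ is $N^{d/2}$ times the indicator of this cell. The approximation of $c$ at level $j$ is

$$c_j=\sum_{x\in\mathcal X}\alpha_{jx}\phi_{jx},\qquad \alpha_{jx}=N^{d/2}p(x).$$

For $2\le s<\infty$, define

$$R_s(\hat c,c)=N^{-2d(1-1/s)}E\|\hat c-c_j\|_{L^s}^2 .$$

Thus $R_2=2^{-jd}\operatorname{MISE}(\hat c,c_j)$ is the normalized form of the term bounded through Lemma 1 and Theorem 1 of [5]. Averaging over cells does not increase the loss. We may therefore take $\hat c=\sum_xN^{d/2}\hat p(x)\phi_{jx}$, and then

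$$R_s(\hat c,c)=E\|\hat p-p\|_s^2 .$$

For given, known $F_l$ and $\bar G_l$, let $R_s^*=\inf_{\hat c}\sup_cR_s(\hat c,c)$, where $c$ ranges over all copula densities.

We also need the erasure model. Let $X\sim p$. Independently, let $A\subset\{1,\dots,d\}$ contain each index independently with probability $q$. The erased observation $(A,X_A)$ has law

$$Q_p(A,y)=w_Ap_A(y),\qquad w_A=q^{|A|}(1-q)^{d-|A|},$$

where $p_A$ is the marginal of $p$ on $A$.

We write $|x-y|$ for Hamming distance and put $\ell=\log(dn)$. The letter $K$ denotes a constant that depends only on $j,q,b,s$ and may change from line to line.

## 3 Main results

Throughout, $0<q<1/2$. The upper bounds cover two cases:

$$a=\begin{cases}\theta, & s\ge2\ \text{ and }\ q\le(s-1)/(2s),\\[2pt] 2q/(1+2q), & s=2\ \text{ and }\ 1/4<q<1/2.\end{cases}\tag{1}$$

For the MISE, the first case is $q\le1/4$. In both cases $a>\theta/2$. We begin with the erasure model, allowing a small error in its specification.

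**Lemma 1.** *Let $s,q,a$ be as in (1), and let $0\le\epsilon\le1/2$. There is an estimator $\hat p$, with values in the probability simplex, such that*

$$E\|\hat p-p\|_s^2\le K\ell^7(n^{-1}+\epsilon^2)^a$$

*whenever the data are $n$ independent draws from a law $Q$ satisfying $|Q-Q_p|\le\epsilon Q_p$ pointwise.*

**Theorem 1.** *Assume (U), and let $s,q,a$ be as in (1).*

*(i) For every $d$, we have $R_s^*\le K\ell^7n^{-a}$.*

*(ii) There is an estimator $\tilde c$, which uses the constants in (U) but not $F_l$ or $\bar G_l$, such that $R_s(\tilde c,c)\le K\ell^8(d^2/n)^a$ for every $c$.*

The next theorem limits what any estimator can achieve.

**Theorem 2.** *Assume (L). There is a constant $K$ such that the following hold for $n\ge K$ and $d\ge K\log n$.*

*(i) For $2\le s<\infty$,*

$$R_s^*\ge\frac{n^{-\theta}}{K\log^2n}\exp\Big(-\frac{K\log^2n}{d}\Big).$$

*(ii) We have $R_2^*\ge(K\log n)^{-1}\,n^{-1/\log_2(1+1/q)}$.*

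*(iii) Let $\hat c=n^{-1}\sum_{i=1}^n\Gamma(Y^{(i)},\delta^{(i)})$ for a fixed function-valued map $\Gamma$, which may depend on the $F_l$ and $\bar G_l$. Then $\sup_cR_2(\hat c,c)\ge b^2/20$.*

Part (iii) covers the weighted linear estimator of [5] with known margins and exact weights. It also covers linear estimators that use the partly censored vectors.

Combining the two theorems gives the main conclusion.

**Corollary 1.** *Suppose that $P\{F_l(C_l)>u\}=S(u)$ for all $l$, where $S$ is fixed and continuous at $u^*$. Let $q=S(u^*)\in(0,1/4]$. If $d/\log n\to\infty$ and $\log d=n^{o(1)}$, then*

$$\inf_{\hat c}\sup_c\operatorname{MISE}(\hat c,c_j)=2^{jd}\,n^{-q/(1-q)+o(1)}.$$

*If also $d=n^{o(1)}$, this rate is attained by estimators that know the margins and censoring laws only through conditions of the form (U). Both statements hold for $R_s$, with rate $n^{-\theta+o(1)}$, whenever $0<q\le(s-1)/(2s)$.*

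*Proof.* Apply Theorem 1 with $S(u^*+b)$ in place of $q$, and Theorem 2(i) with $S(u^*-b)$. Let $n\to\infty$ and then $b\to0$. □

**Remark 1.** Some restriction on $q$ is necessary. For $1/3<q<1/2$ we have $1/\log_2(1+1/q)<\theta$, so Theorem 2(ii) shows that the MISE exponent is strictly smaller than $\theta$. We do not determine the MISE exponent for $1/4<q<1/2$.

## 4 Numerical example

In the proportional hazards model $\bar G_l=(1-F_l)^\beta$, a fraction $\beta/(1+\beta)$ of each variable is censored, and $q=2^{-j\beta}$. Corollary 1 applies when $j\beta\ge2$ and gives the exponent $1/(2^{j\beta}-1)$.

Table 1 takes 40% censoring and the levels $3$, $4$ and $5$, as in the experiments of [5]. Its entries are computed from this formula, not simulated.

**Table 1.** Exponents of $1/n$ in the normalized MISE for $\beta=2/3$

| Level $j$ | $q$ | From the maximum-error bound | Minimax |
|---|---|---|---|
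| 3 | 0.250 | 0.167 | 0.333 |
| 4 | 0.157 | 0.093 | 0.187 |
| 5 | 0.099 | 0.055 | 0.110 |

## 5 Conclusions

Under the assumptions of Corollary 1, the order $2^{jd}/n$ cannot be achieved, and no linear estimator has a worst-case normalized MISE tending to zero. Nonlinear estimators still attain a polynomial rate. Its exact exponent is the same for all the coefficients together as for a single one.

Our estimator comes from the minimax theorem, and we do not give an efficient algorithm for it. Finding one remains open, as does deciding whether the exponent $\theta$ persists up to $q=1/3$.

## Appendix: Proofs

### A.1 Proof of Lemma 1

We may assume that $n$ is large and that $3n$ observations $O_1,\dots,O_{3n}$ are available, since this changes only $K$. Put $\varepsilon_n=n^{-1}+\epsilon^2$ and $\mathcal F_t=\sigma(O_1,\dots,O_t)$.

The sample space is finite, so the simplex-valued estimators form a compact convex set. The risk is continuous and convex on this set. By the minimax theorem [14], it suffices to bound the Bayes risk uniformly over finitely supported priors on the admissible pairs $(p,Q)$. Fix such a prior. All expectations and information quantities below include it.

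**Step 1: A dictionary.** Set

$$\rho=1-1/\log n,\qquad D=\lceil\log^2n\rceil,\qquad k=\lceil\ell/q\rceil,$$

so that $\rho^D\le1/n$. For each $k$-tuple taken from $O_1,\dots,O_n$, form a string by filling each coordinate with the first symbol seen there, or with $0$ if none is seen. Let $\mathcal L$ consist of all strings within distance $2Dk$ of one of these. Then $\mathcal L$ is $\mathcal F_n$-measurable and $|\mathcal L|\le n^k(dN+1)^{2Dk}$. Hence

$$\log(1+|\mathcal L|)\le h:=K\ell^4 .$$

We claim that

$$\xi:=\max_{y\in\mathcal X}\sum_{x\notin\mathcal L}p(x)\rho^{|x-y|}\quad\text{satisfies}\quad E\xi\le K\ell/n.\tag{2}$$

Condition on $(p,Q)$. Call $x$ *dense* if the ball of radius $2D$ about $x$ has $p$-mass at least $16k/n$. Let $x$ be dense. Since $Q\ge Q_p/2$, each observation can be generated so that, with probability at least $8k/n$, it is an erased copy of a point of this ball.

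By Chernoff's inequality, at least $k$ of the first $n$ observations are of this kind, except with probability $e^{-k}\le1/n$. The first $k$ of them cover all coordinates, except with probability $d(1-q)^k\le1/n$. The string that they form is then within distance $2Dk$ of $x$. Thus the dense points outside $\mathcal L$ have expected total mass at most $2/n$.

A ball of radius $D$ that contains a nondense point has mass below $16k/n$. Therefore

$$\xi\le\rho^D+16k/n+p\{x\notin\mathcal L:\ x\text{ is dense}\},$$

which proves (2). Note also that $\xi\le1$ and $\sum_{x\notin\mathcal L}p(x)^2\le\xi$.

**Step 2: Auxiliary uncensored data.** Given $(p,Q)$, draw $X^{(1)},X^{(2)},\dots$ independently from $p$ and independently of the observations. Let $Z_m=X^{(m)}$ if $X^{(m)}\in\mathcal L$, and let $Z_m=*$ otherwise. These variables are used only in the analysis. Write $Z^m=(Z_1,\dots,Z_m)$ and $r=\lceil\log_2n\rceil$.

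The chain rule for mutual information gives

$$\sum_{t=2n}^{3n-1}I(Z^m;O_{t+1}\mid\mathcal F_t)\le H(Z^m\mid\mathcal F_{2n})\le mh.$$

Divide by $m$ and sum over $m=2,4,\dots,2^r$. It follows that some deterministic $t\in[2n,3n)$ satisfies

$$I(Z^{2^i};O_{t+1}\mid\mathcal F_t)\le2^irh/n,\qquad1\le i\le r.\tag{3}$$

Fix this $t$. The $Z_m$ are exchangeable given $\mathcal F_t$, so

$$I(Z_{m+1};Z_{m+2}\mid\mathcal F_t,Z^m)=H(Z_{m+1}\mid\mathcal F_t,Z^m)-H(Z_{m+2}\mid\mathcal F_t,Z^{m+1}).$$

These terms telescope, and their sum is at most $h$. Hence, for $1\le i\le r$, there is an integer $m_i\in[2^{i-1},2^i)$ with

$$I(Z_{m_i+1};Z_{m_i+2}\mid\mathcal F_t,Z^{m_i})\le2^{1-i}h.\tag{4}$$

Define $\mathcal G_0=\mathcal F_t$, $\mathcal G_i=\sigma(\mathcal F_t,Z^{m_i})$, and

$$p_i=E(p\mid\mathcal G_i),\qquad\Delta_i=p_i-p_{i-1}.$$

The estimator whose Bayes risk we bound is $p_0$, which depends only on the observations.

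For $i\ge1$, the conditional mean $p_i$ has no larger $\ell_2$ risk than the empirical frequencies of $Z_1,\dots,Z_{m_i}$ on $\mathcal L$. By (2),

$$E\|p-p_i\|_2^2\le2^{1-i}+K\ell/n.\tag{5}$$

**Step 3: Two bounds for a polynomial.** For $z\in\mathbb C$, put

$$B_z(\mu,\nu)=\sum_{x,y}\mu(x)\nu(y)z^{|x-y|},\qquad f_i(z)=EB_z(\Delta_i,\Delta_i).$$

Then $f_i(0)=E\|\Delta_i\|_2^2$.

First let $|z|\le\rho$. By the martingale property, $f_i=\Phi_{i-1}-\Phi_i$, where

$$\Phi_i(z)=E\sum_{x,y}\big\{E[p(x)p(y)\mid\mathcal G_i]-p_i(x)p_i(y)\big\}z^{|x-y|}.$$

Since $\mathcal L$ is $\mathcal G_i$-measurable, the terms with $x\notin\mathcal L$ or $y\notin\mathcal L$ contribute at most $4E\xi$ in absolute value.

For $x,y\in\mathcal L$ and $i\ge1$, the expression in braces is the conditional joint law of $(Z_{m_i+1},Z_{m_i+2})$ minus the product of its marginals. Pinsker's inequality, Jensen's inequality and (4) give

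$$|\Phi_i(z)|\le(2^{2-i}h)^{1/2}+4E\xi.$$

Also $|\Phi_0|\le2$. Using (2) and $2^i\le2n$, we obtain

$$|f_i(z)|\le K\ell^2\,2^{-i/2},\qquad|z|\le\rho.\tag{6}$$

Next let $z$ belong to the disc $\mathbb D_q=\{1-q+qv:|v|\le1\}$. Then

$$z^{|x-y|}=\sum_Aw_Av^{|x_A-y_A|},\tag{7}$$

and consequently

$$|B_z(\Delta_i,\Delta_i)|\le\sum_Aw_A\|(\Delta_i)_A\|_1^2.$$

Let $Q_i=E(Q\mid\mathcal G_i)$. This is the conditional law of $O_{t+1}$ given $\mathcal G_i$, and $|Q_i-Q_{p_i}|\le\epsilon Q_{p_i}$. Put

$$e_A^2=\sum_y\Big(\sqrt{Q_i(A,y)}-\sqrt{Q_{i-1}(A,y)}\Big)^2 .$$

Since $\sum_yQ_i(A,y)\le3w_A/2$ for every $i$, the Cauchy–Schwarz inequality gives

$$w_A\|(\Delta_i)_A\|_1\le\sum_y|Q_i-Q_{i-1}|(A,y)+2\epsilon w_A\le\sqrt{6w_A}\,e_A+2\epsilon w_A.$$

The sum $\sum_Ae_A^2$ is at most the Kullback–Leibler divergence $\mathrm{KL}(Q_i\,\|\,Q_{i-1})$. By the chain rule, the expectation of this divergence is at most the left side of (3). Hence

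$$|f_i(z)|\le12\cdot2^irh/n+8\epsilon^2\le K\ell^5\,2^i\varepsilon_n,\qquad z\in\mathbb D_q.\tag{8}$$

**Step 4: Interpolation.** Let $g$ be a polynomial with values in a complex normed space. Suppose that $\|g\|\le M_0$ on $\{|z|\le\rho\}$ and $\|g\|\le M_1$ on $\mathbb D_q$, with $M_0/M_1\le n$. We claim that

$$\|g(0)\|\le KM_0^{1-\theta}M_1^\theta.\tag{9}$$

To see this, put

$$z(\zeta)=\rho\,\frac{\zeta-1}{\zeta+1},\qquad\theta'=\frac{\rho-1+2q}{\rho+1-2q}.$$

The map $z$ sends the half-plane $\operatorname{Re}\zeta\ge0$ into $\{|z|\le\rho\}$. It sends the line $\operatorname{Re}\zeta=1/\theta'$ into the circle with diameter $[1-2q,\rho]$, which lies in $\mathbb D_q$. The three-lines theorem at $\zeta=1$ gives $\|g(0)\|\le M_0^{1-\theta'}M_1^{\theta'}$. Since $0\le\theta-\theta'\le K/\log n$, this proves (9).

Apply (9) to $f_i$ with $M_0=K\ell^52^{-i/2}$ and $M_1=K\ell^52^i\varepsilon_n$. By (6) and (8),

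$$E\|\Delta_i\|_2^2\le K\ell^5\,2^{i(3\theta-1)/2}\,\varepsilon_n^\theta.\tag{10}$$

If $q\le1/4$, then $\theta\le1/3$. Sum the orthogonal increments and use (5) with $i=r$ to obtain

$$E\|p-p_0\|_2^2\le K\ell^6\varepsilon_n^\theta.$$

If $1/4<q<1/2$, then $a=2\theta/(3\theta+1)$. Stop the sum at an index $i_0$ with $2^{i_0}\asymp\varepsilon_n^{-a}$. Then (5) and (10) give the bound $K\ell^6\varepsilon_n^a$. This proves the lemma for $s=2$.

**Step 5: The case $s>2$.** Consider the random vector

$$P(z)=\Big(\sum_yp(y)z^{|x-y|}\Big)_{x\in\mathcal L},$$

with the norm $(E\max_{x\in\mathcal L}|\cdot|^2)^{1/2}$. Put

$$g_i(z)=E(P(z)\mid\mathcal G_i)-E(P(z)\mid\mathcal G_{i-1}).$$

By Jensen's inequality, $\|g_i(z)\|\le2\|P(z)-\hat P\|$ for every $\mathcal G_{i-1}$-measurable $\hat P$. We make two choices of $\hat P$. For each we apply Hoeffding's inequality and a union bound over $\mathcal L$, conditionally on $(p,Q)$ and $\mathcal F_n$.

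For $|z|\le\rho$ and $i\ge2$, average $z^{|x-Z_m|}1(Z_m\ne*)$ over $m\le m_{i-1}$. The bias is at most $\xi$, so $\|g_i(z)\|^2\le Kh2^{-i}$. This bound is trivial for $i=1$.

For $z=1-q+qv\in\mathbb D_q$, average $v^{|x_A-y|}$ over the observations $(A,y)$ numbered $n+1,\dots,2n$. By (7), the bias is at most $\epsilon$, so $\|g_i(z)\|^2\le Kh\varepsilon_n$.

Now apply (9). The coordinates outside $\mathcal L$ add at most $E\xi\le K\ell/n$. Since $2^i\le2n$, we obtain

$$E\|\Delta_i\|_\infty^2\le K\ell^4\,2^{-i(1-\theta)}\varepsilon_n^\theta.$$

Combine this with (10), using $\|\Delta_i\|_s\le\|\Delta_i\|_2^{2/s}\|\Delta_i\|_\infty^{1-2/s}$ and Hölder's inequality:

$$E\|\Delta_i\|_s^2\le K\ell^5\,2^{i\{(1+\theta)/s-(1-\theta)\}}\varepsilon_n^\theta.$$

The exponent in braces is nonpositive exactly when $q\le(s-1)/(2s)$. The triangle inequality over the $r\le K\ell$ increments, together with (5), finishes the proof. □

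### A.2 Proof of Theorem 1

(i) Let $t_l=F_l^{-1}(u^*)$, and let $X_l$ be the cell index of $F_l(T_l)$. The event

$$\{C_l\ge T_l\wedge t_l\}=\{\delta_l=1\}\cup\{Y_l\ge t_l\}$$

is observed. On this event $X_l$ is known almost surely, and $T_l\wedge t_l=Y_l\wedge t_l$.

When the event occurs, keep $X_l$ with probability $q/\bar G_l(Y_l\wedge t_l)$, which is at most one by (U). In all other cases erase it. Given $T$, the coordinates are kept independently with probability $q$. Apply Lemma 1 with $\epsilon=0$. Averaging over the extra randomization does not increase the risk.

(ii) Put $\eta=(\ell/n)^{1/2}$. We may assume that $d\eta$ is below a small constant, since otherwise the bound is trivial.

We use the first half of the sample to estimate the one-dimensional laws. Drop the index $l$ and define

$$H(t)=P(Y\ge t),\qquad H_1(t)=P(Y\le t,\delta=1).$$

Choose $\tau$ with $F(\tau)=u^*+b/2$. By (U), $\bar G(\tau)\ge q$ and $H(\tau)\ge q/(2N)$. For $t\le\tau$,

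$$\Lambda(t):=\int_{(-\infty,t]}\frac{dH_1}{H}=-\log(1-F(t)),\qquad\bar G(t)=H(t)e^{\Lambda(t)}.$$

Let $\hat H,\hat H_1,\hat\Lambda$ be the empirical versions. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-1/n$, both $\hat H$ and $\hat H_1$ have uniform error at most $K\eta$ in all $d$ coordinates. Condition on a first half-sample for which this holds. On $(-\infty,\tau]$,

$$|\hat\Lambda-\Lambda|\le\int\big|\hat H^{-1}-H^{-1}\big|\,d\hat H_1+\Big|\int H^{-1}\,d(\hat H_1-H_1)\Big|\le K\eta.$$

The last integral is bounded by integration by parts, since $1/H$ is monotone and bounded. Thus

$$\hat F=1-e^{-\hat\Lambda},\qquad\tilde G=\max(q,\hat He^{\hat\Lambda})$$

are within $K\eta$ of $F$ and $\bar G$ on this interval.

For $1\le m<N$, the estimated grid point $\hat F^{-1}(m/N)$ is therefore at most $\tau$, and its $F$-value is within $K\eta$ of $m/N$. The cell probabilities $p'$ for the estimated grids satisfy $\|p'-p\|_1\le Kd\eta$.

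Apply the procedure of (i) to the second half of the sample, using the estimated grids and $\tilde G_l$. Given $T$, the coordinates are kept independently, with probabilities within $K\eta$ of $q$. The resulting law $Q$ satisfies $|Q-Q_{p'}|\le Kd\eta\,Q_{p'}$.

Lemma 1 with $\epsilon=Kd\eta$ now bounds the risk by

$$K\ell^7(d^2\ell/n)^a+Kd^2\ell/n+2/n\le K\ell^8(d^2/n)^a.$$

The term $2/n$ accounts for the exceptional half-samples, on which any probability vector has loss at most two. □

### A.3 Proof of Theorem 2

**Reduction to erasures.** Let $m\le d$, and let $\pi$ be a law on $\{0,1\}^m$ whose one-dimensional marginals are fair. Put $J_0=(u^*-b,u^*]$ and $J_1=(u^*,u^*+b]$. Generate a vector $U$ as follows.

- With probability $2b$, draw $V\sim\pi$ and fill the coordinates $l>m$ with one common independent fair bit. Then draw the $U_l$ independently and uniformly from $J_{V_l}$.
- With probability $1-2b$, draw the $U_l$ independently and uniformly from $[0,1]\setminus(J_0\cup J_1)$.

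The vector $U$ has a copula density. Put $T_l=F_l^{-1}(U_l)$. For each $v\in\{0,1\}^m$, a distinct cell has probability equal to a known constant plus $b\pi(v)$, or plus $2b\pi(v)$ if $m=d$.

In the first component, a coordinate with $F_l(C_l)\le u^*-b$ is observed as $(C_l,0)$, whatever the value of $V_l$. By (L), the set of the other coordinates $l\le m$ can be coupled to lie inside the random set $A$ of the erasure model. A censored observation can therefore be simulated from $(A,V_A)$ without knowing $\pi$.

It suffices to prove the bounds for estimating $\pi$ from erased samples, at the cost of a factor $b^2$. Averaging over the simulation preserves linearity and does not increase the risk, so this reduction also applies to (iii).

We use the two-point bound [16, Chapter 2]. If two laws of the data have Kullback–Leibler divergence at most $2$, and a real parameter differs by $\Delta$ between them, then every estimator has average squared error at least an absolute constant times $\Delta^2$.

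**Proof of (i).** Put

$$m=\min(d,\lceil\log^2n\rceil),\qquad L=\big\lceil\sqrt{\theta m\log n}\,\big\rceil,\qquad\lambda=L^2/m.$$

If the constant in the theorem is large enough, then $2\le L\le qm$ and $\theta\log n\le\lambda\le\theta\log n+3$.

For $\zeta=\sigma+\mathrm i\varphi$, let $\beta_\zeta$ be the complex measure on $\{0,1\}$ with masses $(1+\cosh\zeta)/2$ at $0$ and $(1-\cosh\zeta)/2$ at $1$. Their moduli are $(\cosh\sigma\pm\cos\varphi)/2$. Define

$$\gamma=\frac1{2\pi}\int_0^{2\pi}e^{-L\zeta}\beta_\zeta^{\otimes m}\,d\varphi,\qquad
\nu_\sigma=\frac1{2\pi}\int_0^{2\pi}\Big(\frac{|\beta_\zeta|}{\cosh\sigma}\Big)^{\otimes m}d\varphi.$$

The measure $\gamma$ is the coefficient of $e^{L\zeta}$ in $\beta_\zeta^{\otimes m}$. It is therefore real and independent of $\sigma$, and its marginals on fewer than $L$ coordinates vanish. Each $\nu_\sigma$ is a probability measure with fair marginals. Since $\beta_\zeta$ has total mass one, for every $A$ and $\sigma$ we have, pointwise,

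$$|\gamma_A|\le e^{-L\sigma}(\cosh\sigma)^{|A|}(\nu_\sigma)_A.\tag{11}$$

Let $\sigma_0=L/m$ and $\sigma_1=L/(qm)\le1$. From $\cosh\sigma\le e^{\sigma^2/2}$ and (11), we get $|\gamma|\le e^{-\lambda/2}\nu_{\sigma_0}$. Hence

$$\pi_\pm=\tfrac12\big(\nu_{\sigma_0}+\nu_{\sigma_1}\pm\kappa e^{\lambda/2}\gamma\big),\qquad\kappa=\exp\{-\lambda^2/(2q^3m)\},$$

are probability measures with fair marginals, and $\pi_\pm\ge\nu_{\sigma_1}/2$.

Use (11) at $\sigma_1$, together with $\sinh^2\sigma\le\sigma^2+\sigma^4$ for $0\le\sigma\le1$. This gives

$$\begin{aligned}
\chi^2(Q_{\pi_+}\|Q_{\pi_-})
&\le2\kappa^2e^{\lambda-2L\sigma_1}(1+q\sinh^2\sigma_1)^m\\
&\le2\kappa^2\exp\Big\{\lambda-\frac\lambda q+\frac{\lambda^2}{q^3m}\Big\}
=2e^{-\lambda/\theta}\le\frac2n.
\end{aligned}$$

The divergence between the two samples of size $n$ is thus at most $2$.

At the zero string, with $t_i=(i-\frac12)/(m+\frac12)\le1/2$,

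$$\gamma(0)=4^{-m}\binom{2m}{m+L}=4^{-m}\binom{2m}m\prod_{i=1}^L\frac{1-t_i}{1+t_i}\ge\frac{e^{-\lambda-\lambda^2/m}}{2\sqrt m}.$$

Here we used $\log\frac{1+t}{1-t}\le2t+t^3$ for $0\le t\le1/2$. Therefore

$$\{\pi_+(0)-\pi_-(0)\}^2\ge\frac{n^{-\theta}}{Km}\exp\Big(-\frac{K\log^2n}{m}\Big).$$

Since $(\log^2n)/m\le1+(\log^2n)/d$, the two-point bound proves (i).

**Proof of (ii).** Let $m$ be the largest integer with $m(1+1/q)^m\le n$. For $B\subset\{1,\dots,m\}$, write $\chi_B(v)=(-1)^{\sum_{l\in B}v_l}$. Given signs $e=(e_B)_{|B|\ge2}$, put

$$\pi_e=2^{-m}\Big(1+\sum_{|B|\ge2}e_Ba_B\chi_B\Big),\qquad a_B^2=\frac1{16nq^{|B|}}.$$

Call $e$ *good* if the sum in parentheses is everywhere at most $1/2$ in absolute value. Then $\pi_e$ is a probability measure with fair marginals. Since $\sum_Ba_B^2\le1/(16m)$, Hoeffding's inequality shows that uniform random signs fail to be good with probability at most $2^{m+1}e^{-2m}\le1/4$.

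Fix $B$, and obtain $e'$ from $e$ by reversing $e_B$. With probability at least $1/2$, both are good. Their erased laws differ only when $B\subset A$, so

$$\chi^2(Q_{\pi_e}\|Q_{\pi_{e'}})\le8a_B^2q^{|B|}=\frac1{2n}.$$

Apply the two-point bound to the coefficient $\sum_v\pi_e(v)\chi_B(v)=e_Ba_B$. Average over good signs and sum over $B$ by Parseval's identity. The minimax risk is at least

$$K^{-1}2^{-m}\sum_{|B|\ge2}a_B^2\ge\frac{2^{-m}}{Km},$$

where we used the maximality of $m$. Since $2^m\le n^{1/\log_2(1+1/q)}$ and $m\le\log_2n$, this proves (ii).

**Proof of (iii).** Take $m=d$. Draw $v$ uniformly from $\{0,1\}^d$, and let $\pi$ give mass $1/2$ to each of $v$ and its complement. For $|B|$ even, the coefficient $\sum\pi\chi_B$ equals $\chi_B(v)$.

A linear estimator of this coefficient has the form $n^{-1}\sum_ig(O_i)$. Put

$$\mu(v)=E(g\mid v),\qquad\alpha=E\{\mu(v)\chi_B(v)\},\qquad W=E\operatorname{Var}(g\mid v).$$

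When $B\not\subset A$, the sign $\chi_B(v)$ has conditional mean zero given the observation. Hence

$$\alpha=E\{g\,\chi_B(v)1(B\subset A)\}=E\{(g-\mu(v))\chi_B(v)1(B\subset A)\}+q^{|B|}\alpha.$$

The Cauchy–Schwarz inequality gives $(1-q^{|B|})^2\alpha^2\le q^{|B|}W$. If $|B|\ge\log_2n$, then $q^{|B|}\le1/n$, so $W/n\ge\alpha^2/4$. The average squared error for this coefficient is at least

$$(1-\alpha)^2+\alpha^2/4\ge1/5.$$

For $d\ge K\log n$, at least a quarter of all sets $B$ have even size at least $\log_2n$. By Parseval's identity, the average risk for $\pi$ is at least $1/20$. This proves (iii). □
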